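# The Stability Limit of Partial-Sharing Online Federated Learning Under Model-Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round, partial-sharing online federated learning (PSO-Fed) exchanges $M$ of $D$ model entries with $m$ of $K$ clients. Its existing convergence guarantee under model poisoning requires a stepsize at which every client would be stable on its own. We determine how large the stepsize can actually be, assuming Gaussian-like fourth moments and sparse communication. For arbitrary, client-dependent input covariances, we define a threshold by one eigenvalue test per client. We prove mean-square stability below it and divergence above it, up to a relative error $O(m^{-1/2}+(Mm/K^3)^{1/4})$. Below the threshold, the error stays bounded under every attack of bounded power. For white Gaussian inputs of comparable powers, the ratio of the true limit to the known one is of order $\min\{K,1+\sqrt{Mm/K}\}$. Under strong attacks, leaving the known range can reduce the steady-state mean square error by an unbounded factor.

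**Index Terms.** Online federated learning, partial sharing, model poisoning, mean-square stability, stepsize.

## I. Introduction

In federated learning (FL), clients fit a common model while their data stay on their own devices [1]. With streaming data, models are exchanged continually and communication becomes a major cost. PSO-Fed [2] lowers this cost in two ways. The server contacts only some clients in each round, and each exchange carries only some model entries. Clients that are not contacted keep learning by the least-mean-square (LMS) rule.

The server must also cope with Byzantine clients, which corrupt the models they upload. Lari, Arablouei, Gogineni, and Werner [3] studied PSO-Fed under intermittent Gaussian corruption. They gave a stepsize range for mean-square convergence and an expression for the steady-state mean square error (MSE). They also observed that the best stepsize under attack is positive, because small steps remove injected errors too slowly. Recent work on federated conformal prediction [4] builds on the same guarantee, and sufficient conditions for an asynchronous variant appear in [5].

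The range in [3] ends no later than the point where an isolated client becomes unstable, so it credits communication with no stabilizing effect. Vogels, Hendrikx, and Jaggi [6] showed that such an effect exists in decentralized stochastic gradient descent. They obtained exact rates for identical isotropic Gaussian data and a fixed symmetric gossip matrix, as well as sufficient conditions for convex objectives. These results do not locate the limit of PSO-Fed. Its mixing is random and asymmetric, and it acts on coordinates that need not be eigendirections of any client's covariance.

In this paper, we locate that limit. Our contributions are as follows.

- We prove matching stability and instability results for arbitrary covariances. They are asymptotically exact when $m\to\infty$ and $Mm=o(K^3)$, and they agree within a constant factor whenever $Mm\le K^3$.
- For commuting, comparable covariances, we determine the limit within a constant factor with no restriction on $Mm/K^3$.
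- We retain the dependence between uploads and downloads, which share schedules and masks. The analysis in [3] factorizes the corresponding expectations.
- We bound the MSE on the enlarged range and show that the best stepsize can lie outside the range of [3].

Section II describes the algorithm and the attacks, and Section III contains the analysis. Section IV evaluates the threshold in examples. Section V discusses the results and their limits, and Section VI concludes. The technical lemmas are proved in the appendices.

## II. Problem Formulation

### A. System Model

In round $n$, client $k$ observes $x_{k,n}\in\mathbb R^D$ and
$$y_{k,n}=x_{k,n}^\top w^\star+\nu_{k,n},$$
where $\nu_{k,n}$ is observation noise. The network seeks to estimate $w^\star$.

### B. PSO-Fed

The server selects a set $\mathcal S_n$ of $m$ clients, and $a_{k,n}$ is the indicator of $k\in\mathcal S_n$. The mask $S_{k,n}$ is a diagonal zero-one matrix with $M$ ones. The recursions of [2], [3] are
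$$
\begin{aligned}
\hat w_{k,n}&=w_{k,n}+a_{k,n}S_{k,n}(w_n-w_{k,n}),\\
w_{k,n+1}&=\hat w_{k,n}+\mu x_{k,n}\epsilon_{k,n},\qquad \epsilon_{k,n}=y_{k,n}-x_{k,n}^\top\hat w_{k,n},\\
w_{n+1}&=w_n+\frac1m\sum_k a_{k,n}S_{k,n+1}(w_{k,n+1}+\delta_{k,n+1}-w_n),
\end{aligned}
$$
where $\delta_{k,n}$ is the attack signal. We write
$$p=M/D,\qquad \rho=m/K,\qquad q=p\rho .$$
Thus $q$ is the probability that a given entry of a given client is refreshed in a round.

### C. Model-Poisoning Attacks

Honest clients have $\delta_{k,n}=0$. In the *Gaussian attack* of [3], each of $f$ Byzantine clients uses $\delta_{k,n}\sim\mathcal N(0,\sigma_B^2I)$ with probability $p_a$ and zero otherwise, independently of everything else.

In a *bounded-power attack*, we require only $\sup_{k,n}\mathbb E\|\delta_{k,n}\|^2<\infty$. Such signals may be biased, coordinated among clients, and dependent on the past and on the current masks.

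## III. Performance Analysis

Define the errors $v_n=w^\star-w_n$, $u_{k,n}=w^\star-\hat w_{k,n}$, and $z_{k,n}=w^\star-w_{k,n+1}$. The state is $s_n=(v_n,z_{1,n},\dots,z_{K,n})$. Without noise or attack,
$$v_n=v_{n-1}+\frac1m\sum_k a_{k,n-1}S_{k,n}(z_{k,n-1}-v_{n-1}),\tag{1}$$
$$u_{k,n}=z_{k,n-1}+a_{k,n}S_{k,n}(v_n-z_{k,n-1}),\tag{2}$$
$$z_{k,n}=(I-\mu x_{k,n}x_{k,n}^\top)u_{k,n}.\tag{3}$$
Let $\Phi_n$ be the mixing map $s_{n-1}\mapsto(v_n,u_{1,n},\dots,u_{K,n})$. Noise adds $-\mu x_{k,n}\nu_{k,n}$ to (3). The attack adds $-U_n\zeta_n$ to the output of $\Phi_n$, where
$$U_n\zeta=(\zeta,a_{1,n}S_{1,n}\zeta,\dots,a_{K,n}S_{K,n}\zeta),\qquad \zeta_n=\frac1m\sum_k a_{k,n-1}S_{k,n}\delta_{k,n}.$$

Let $R_k=\mathbb E[x_{k,n}x_{k,n}^\top]$, $A_k=\mu R_k$, and $T=\max_k\operatorname{tr}R_k$. On symmetric matrices, with the trace inner product, define the self-adjoint operators
$$\mathcal K_k(X)=R_kX+XR_k,\qquad \mathcal H_k(X)=\mathbb E[x_{k,n}x_{k,n}^\top Xx_{k,n}x_{k,n}^\top].$$
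We make four assumptions.

**A1.** The inputs are independent across clients and rounds, and their laws do not depend on $n$. Moreover, $R_k\succ0$ and, for all $X\succeq0$,
$$\operatorname{tr}(R_kX)R_k\preceq\mathcal H_k(X)-R_kXR_k\preceq\kappa\operatorname{tr}(R_kX)R_k .$$

**A2.** The noises are centered, have variances $\sigma_k^2>0$, and are independent of each other and of the inputs.

**A3.** The schedules and masks are uniformly distributed, mutually independent, and independent of the data.

**A4.** We have $m\ge2$, $p\le\bar p<1$, and $q\le1/4$.

Moment conditions like A1 are used in [7]. Every centered Gaussian law satisfies A1 with $\kappa=2$, since then $\mathcal H_k(X)=2R_kXR_k+\operatorname{tr}(R_kX)R_k$.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\bar p$, and may change from line to line. We write $\|u\|_Y^2=u^\top Yu$ and use $\mathbb E_n$ for expectation given everything through round $n$.

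We call PSO-Fed *stable* if (1)–(3) gives $\sum_n\mathbb E\|s_n\|^2<\infty$ for every $s_0$ and $\mathcal S_0$. The matrices $\mathbb E[s_ns_n^\top\mathbf 1\{\mathcal S_n=\mathcal S\}]$ obey a finite-dimensional, time-invariant linear recursion, so stability implies exponential decay. By Minkowski's inequality, the mean-square error is then bounded under every bounded-power attack. Under the Gaussian attack, it converges.

We call PSO-Fed *unstable* if $\sum_{n,k}\mathbb E\|u_{k,n}\|^2=\infty$ for some $\mathcal S_0$ and some $s_0$ supported on one client. Observation noise excites every such state through orthogonal increments. Instability therefore makes the MSE diverge, with the Gaussian attack or without any attack.

### A. Mean Convergence

We give the server and the clients the weights
$$\pi_0=\rho(K-1)(1-p),\qquad \pi_{k,n}=1-p+pa_{k,n}.$$
Their sum $\Pi$ is deterministic, and $cm\le\pi_0\le m$ and $cK\le\Pi\le2K$. For a state $s=(v,z_1,\dots,z_K)$ in round $n$, define its weighted mean and energy by
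$$\bar s=\frac1\Pi\Big(\pi_0v+\sum_k\pi_{k,n}z_k\Big),\qquad W_n(s)=\pi_0\|v\|^2+\sum_k\pi_{k,n}\|z_k\|^2 .$$

**Lemma 1** (Appendix A). *For every state $s$ determined by round $n-1$,*
$$\mathbb E_{n-1}\overline{\Phi_ns}=\bar s,\qquad \mathbb E_{n-1}W_n(\Phi_ns)\le W_{n-1}(s)-cp\sum_ka_{k,n-1}\|z_k-v\|^2 .$$

Replacing $\mu x_{k,n}x_{k,n}^\top$ by $A_k$ gives the *averaged system*
$$\psi_1=\Phi_1s_0,\qquad \psi_n=\Phi_nF\psi_{n-1},\qquad F=\operatorname{bdiag}\{I,I-A_1,\dots,I-A_K\}.$$
It describes the mean error conditional on the schedules and masks. We denote its client components by $\psi_{l,n}$.

Since $\|(I-A)u\|^2=\|u\|^2-u^\top A(2I-A)u$, Lemma 1 makes these components square-summable when $\max_k\|A_k\|<2$. The server error is then square-summable too, because convexity in (1) gives
$$\mathbb E\|v_n\|^2\le(1-p)\mathbb E\|v_{n-1}\|^2+p\sum_k\mathbb E\|z_{k,n-1}\|^2 .\tag{4}$$
This confirms the mean-convergence condition of [3]. Under the stronger condition
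$$\max_k\|A_k\|\le3/2,\tag{5}$$
the same argument gives
$$\mathbb EW_n(\psi_n)\le W_0(s_0),\qquad [\![\psi]\!]^2:=\sum_{n\ge1}\sum_{l=1}^K\mathbb E\|\psi_{l,n}\|_{A_l}^2\le CW_0(s_0).\tag{6}$$

We need a finer estimate for an *impulse* $s_0=\iota_k\xi$, meaning the state that equals $\xi$ at client $k$ and zero elsewhere. We compare its response with that of a *pinned client*, whose server always has zero error:
$$\ell_0=\xi,\qquad \hat\ell_n=P_n\ell_{n-1},\qquad \ell_n=(I-A_k)\hat\ell_n,\qquad P_n=I-a_{k,n}S_{k,n}.$$
Set
$$\Gamma_k(\mu)=\operatorname{tr}\big[A_k^2(qI+A_k)^{-1}\big],\qquad \Gamma=\max_k\Gamma_k .$$

**Lemma 2** (Appendices B and C). *Assume (5). Let $\xi$ be independent of the later schedules and masks, with $\mathbb E\xi\xi^\top\preceq A_k$. For every $\mathcal S_0$, the response $\psi$ to $\iota_k\xi$ satisfies*
$$[\![\psi-\iota_k\hat\ell]\!]^2\le\varepsilon:=C\Big(\frac\Gamma m+\frac{\mu T}K\Big).$$

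This is our main estimate. It involves no condition number and requires no relation between the eigenvectors of different clients.

### B. Mean-Square Convergence

Let $\mathcal M(X)=\mathbb E[P_nXP_n]$. This operator multiplies diagonal entries by $1-q$ and off-diagonal entries by $1-q'$, where $q'=2q-q\frac{M-1}{D-1}$. Hence $\mathcal L=\mathcal M^{-1}-\mathrm{Id}$ multiplies them by $q/(1-q)$ and $q'/(1-q')$, respectively. Both factors lie in $[q,4q]$. Define
$$\mu_k^\circ=\sup\{\mu>0:\ \mathcal L+\mu\mathcal K_k-\mu^2\mathcal H_k\succ0\},\qquad \mu^\circ=\min_k\mu_k^\circ .\tag{7}$$
The set in (7) is an interval because $\mathcal H_k\succeq0$.

Deleting $\mathcal L$ from (7) gives the isolated-client limit
$$\mu_{\rm loc}=\min_k1/\lambda_{\max}(\mathcal K_k^{-1}\mathcal H_k)<\mu^\circ .$$
The range in [3] is contained in $(0,\mu_{\rm loc})$.

**Theorem 1.** *Assume A1–A4. There is a constant $C_0=C_0(\kappa,\bar p)$ such that, with*
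$$\eta=C_0\Big(\frac1m+\frac{\mu^\circ T}K\Big)^{1/2},$$
*the following statements hold.*

*(a) PSO-Fed is stable if $0<\mu<\mu^\circ/(1+\eta)^2$.*

*(b) It is unstable if $\eta<1$ and $\mu\ge\mu^\circ/(1-\eta)^2$.*

*(c) It is unstable if $\mu\ge C\mu^\circ$, whatever the value of $\eta$.*

*(d) If the $R_k$ commute and $R_k\preceq\varrho R_l$ for all $k,l$, it is unstable for $\mu\ge C\varrho^2K/T$.*

*(e) We have $1/(2\kappa)\le\Gamma(\mu^\circ)\le4$ and $\eta^2\le C\big(1/m+\sqrt{Mm/K^3}\big)$.*

Let $(0,\mu_c)$ be the largest interval of stable stepsizes that starts at zero. Theorem 1 gives
$$\mu_c=\mu^\circ\Big(1+O\big(m^{-1/2}+(Mm/K^3)^{1/4}\big)\Big),\qquad c\min\{\mu^\circ,K/T\}\le\mu_c\le C\mu^\circ .$$
Under the hypothesis of (d), $\mu_c$ has the order of $\min\{\mu^\circ,K/T\}$, with constants that also depend on $\varrho$.

*Proof. Step 1: a loop-gain test.* We treat the fluctuations of the inputs as a feedback loop around the averaged system, a viewpoint developed in [8]. Write (3) as
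$$z_{k,n}=(I-A_k)u_{k,n}+\xi_{k,n},\qquad \xi_{k,n}=(A_k-\mu x_{k,n}x_{k,n}^\top)u_{k,n}.$$
Given $u_{k,n}=u$, the covariance of $\xi_{k,n}$ is $\mathcal N_k(uu^\top)$, where $\mathcal N_k(X)=\mu^2\mathcal H_k(X)-A_kXA_k$. By A1,
$$\operatorname{tr}(A_kX)A_k\preceq\mathcal N_k(X)\preceq\kappa\operatorname{tr}(A_kX)A_k\qquad(X\succeq0).\tag{8}$$

Fix weights $Y_l\succeq0$. Let $\mathcal R_k(\Sigma;\mathcal S)$ be the value of $\sum_{n\ge1}\sum_l\mathbb E\|\psi_{l,n}\|_{Y_l}^2$ for an impulse of second moment $\Sigma$ at client $k$, with $\mathcal S_0=\mathcal S$. It is linear and monotone in $\Sigma$.

Conditionally on all schedules and masks, the $\xi_{k,n}$ are centered and mutually uncorrelated. By superposition, $\mathcal Y=\sum_{n\ge1}\sum_l\mathbb E\|u_{l,n}\|^2_{Y_l}$ therefore satisfies
$$\mathcal Y=\mathcal Y^0+\sum_{n\ge1}\sum_k\mathbb E\,\mathcal R_k\big(\mathcal N_k(u_{k,n}u_{k,n}^\top);\mathcal S_n\big)\tag{9}$$
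in $[0,\infty]$. Here $\mathcal Y^0$ is the corresponding sum for the averaged system started at $s_0$. All bounds below are uniform in $\mathcal S$, so we omit this argument. Equation (9) yields two tests.

- *Stability.* Suppose that (5) holds, all $Y_k\succ0$, and $\mathcal R_k(\mathcal N_k(uu^\top))\le G\|u\|_{Y_k}^2$ for all $k,u$, with $G<1$. The sums up to time $N$ obey $\mathcal Y_N\le\mathcal Y^0+G\mathcal Y_N$, and $\mathcal Y^0<\infty$ by (6). Thus $\mathcal Y<\infty$, and (3) and (4) give stability.
- *Instability.* Suppose that some $Y_k\ne0$ and $\mathcal R_l(\mathcal N_l(uu^\top))\ge\|u\|_{Y_l}^2$ for all $l,u$. Then $\mathcal Y\ge\mathcal Y^0+\mathcal Y$. For $s_0=\iota_k\xi$,
$$\mathbb E\psi_{k,1}=\big(1-q(1-a_{k,0}/m)\big)\xi .\tag{10}$$
Choosing $Y_k\xi\neq0$ gives $\mathcal Y^0>0$, so $\mathcal Y=\infty$.

*Step 2: reduction to (5).* Let $e$ be a unit eigenvector of $A_k$ with eigenvalue $\alpha>3/2$. Take $Y_k=ee^\top$ and all other weights zero. Keeping only the first time step and using (8) and (10), we get
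$$\mathcal R_k(\mathcal N_k(uu^\top))\ge(1-q)^2\alpha^2(e^\top u)^2\ge\|u\|^2_{Y_k}.$$
So PSO-Fed is unstable whenever (5) fails.

Next, test (7) at $X=ee^\top$ for a top eigenvector $e$. By A1, positivity requires $1+2\alpha-2\alpha^2>0$. Hence $\mu_k^\circ\|R_k\|\le(1+\sqrt3)/2<3/2$, and we may assume (5) from now on.

*Step 3: the gain of a pinned client.* Let $\mathcal D_k(X)=(I-A_k)X(I-A_k)$. For deterministic $\xi$, we have $\sum_{n\ge1}\mathbb E\|\hat\ell_n\|_Y^2=\xi^\top\mathcal G_k(Y)\xi$, where
$$\mathcal G_k=\sum_{j\ge0}(\mathcal M\mathcal D_k)^j\mathcal M=(\mathcal M^{-1}-\mathcal D_k)^{-1}.$$
The series converges because $\|\mathcal M\|<1$ and $\|\mathcal D_k\|\le1$. The operator $\mathcal G_k$ is self-adjoint and positive definite, and it preserves the semidefinite cone.

A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius [9, Ch. 1]. Thus $\mathcal N_k\mathcal G_k(Y_k)=\gamma_kY_k$ for some nonzero $Y_k\succeq0$, where $\gamma_k$ is the spectral radius of $\mathcal N_k\mathcal G_k$. By (8), $\gamma_k>0$. Scale $Y_k$ so that $\operatorname{tr}(A_k\mathcal G_k(Y_k))=\gamma_k$. Then (8) gives
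$$A_k\preceq Y_k\preceq\kappa A_k .\tag{11}$$
Consequently $\gamma_k\in[g_k,\kappa g_k]$, where $g_k=\langle A_k,\mathcal G_kA_k\rangle$.

If $\mathcal L$ is replaced by $t\,\mathrm{Id}$, then $g_k$ becomes $\sum_i\alpha_i^2/(t+2\alpha_i-\alpha_i^2)$, where the $\alpha_i$ are the eigenvalues of $A_k$. Inversion reverses the operator order, and $q\,\mathrm{Id}\preceq\mathcal L\preceq4q\,\mathrm{Id}$. Therefore
$$\Gamma_k/4\le\gamma_k\le2\kappa\Gamma_k .\tag{12}$$

The operator $\mathcal N_k\mathcal G_k$ is similar to $\mathcal G_k^{1/2}\mathcal N_k\mathcal G_k^{1/2}$, so
$$\frac{\gamma_k}\mu=\max_{X\neq0}\frac{\langle X,\mathcal H_kX\rangle-\langle X,R_kXR_k\rangle}{\mu^{-1}\langle X,\mathcal LX\rangle+\langle X,\mathcal K_kX\rangle-\mu\langle X,R_kXR_k\rangle}.$$
The denominator is positive and decreases with $\mu$. Hence $\gamma_k/\mu$ is nondecreasing. Also $\mathcal G_k^{-1}-\mathcal N_k=\mathcal L+\mu\mathcal K_k-\mu^2\mathcal H_k$, so $\gamma_k(\mu_k^\circ)=1$. With $\gamma=\max_k\gamma_k$ and $\theta=\mu/\mu^\circ$, we conclude that
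$$\gamma\le\theta\ \text{ if }\theta\le1,\qquad \gamma\ge\theta\ \text{ if }\theta\ge1 .\tag{13}$$

The first claim of (e) follows from (12) and (13). By Cauchy–Schwarz, $(\operatorname{tr}A_k)^2\le\Gamma_k(qD+\operatorname{tr}A_k)$. Since $qD=Mm/K$, this gives $\mu^\circ T\le4+2\sqrt{Mm/K}$, which proves the second claim.

*Step 4: parts (a) and (b).* Use the weights of Step 3. An impulse of covariance $\mathcal N_k(uu^\top)$ produces the pinned response $\gamma_k\|u\|_{Y_k}^2$. By (8) and (11), its covariance is at most $\kappa\|u\|_{Y_k}^2A_k$. Lemma 2, (11), and the triangle inequality give
$$\Big|\mathcal R_k(\mathcal N_k(uu^\top))^{1/2}-\sqrt{\gamma_k}\,\|u\|_{Y_k}\Big|\le\kappa\sqrt\varepsilon\,\|u\|_{Y_k}.\tag{14}$$
This remains true if the weights of the other clients are set to zero. By (12), we can choose $C_0$ so that $\kappa^2\varepsilon\le\max\{\gamma,\theta\}\eta^2$.

In case (a), (13) and (14) verify the stability test with $G=\theta(1+\eta)^2<1$. In case (b), keep only the weight of a client with $\gamma_k=\gamma$. Its gain is at least $\gamma(1-\eta)^2\ge\theta(1-\eta)^2\ge1$, so the instability test applies.

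*Step 5: parts (c) and (d).* Let $e$ be a unit eigenvector of $A_k$ with eigenvalue $\alpha$, and let $\psi$ be the response to $\iota_ke$. Appendix D shows that
$$\sum_{n\ge1}\mathbb E\|\psi_{k,n}\|_{A_k}^2\ge\frac{c\,\alpha}{q+\alpha}.\tag{15}$$
Choose $k$ with $\Gamma_k=\Gamma$, and take $Y_k=A_k$ and all other weights zero. By (8) and (15), the gain is at least $\mathcal R_k(A_k)\ge c\Gamma$. For $\theta\ge1$, this is at least $c\theta$ by (12) and (13), which proves (c).

Under the hypothesis of (d), Appendix D also shows that, for every common unit eigenvector $e$,
$$[\![\psi]\!]^2\ge c/(\varrho K).\tag{16}$$
With $Y_l=A_l$ for all $l$, every client then has gain at least $c\operatorname{tr}A_k/(\varrho K)\ge c\mu T/(\varrho^2K)$. This proves (d). ∎

*Remark 1 (Gaussian inputs).* Replace $\mathcal L$ by $t\,\mathrm{Id}$. In the eigenbasis of $R_k$, the operator in (7) is then diagonal minus rank one. It loses definiteness at the first positive root of
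$$\sum_{i=1}^D\frac{\mu^2\lambda_i(R_k)^2}{t+2\mu\lambda_i(R_k)-2\mu^2\lambda_i(R_k)^2}=1 .$$
For $t=0$, this is the classical LMS limit [10]. For diagonal $R_k$, the root for $t=q/(1-q)$ equals $\mu_k^\circ$. In general, $\mu_k^\circ$ lies between that root and the root for $t=q'/(1-q')$. For $R_k=r_kI$,
$$\mu^\circ=\frac{1+\sqrt{1+(D+2)q/(1-q)}}{(D+2)\max_kr_k},\qquad \mu_{\rm loc}=\frac2{(D+2)\max_kr_k}.\tag{17}$$

*Remark 2 (small networks).* Suppose that $\mu\mathcal H_k(I)\prec2R_k$ for all $k$. Then (3) strictly contracts each client's expected energy, and Lemma 1 and (4) give stability without any unspecified constant. For white Gaussian inputs, this recovers all of $(0,\mu_{\rm loc})$.

The restriction $m\geq2$ is needed for a gain. For $m=1$, mixing only copies entries, and it conserves the expected energy by Appendix A. Identical white Gaussian clients then have $\mu_c=\mu_{\rm loc}$.

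### C. Mean Square Error

Consider the Gaussian attack, and set
$$\bar\sigma^2=\frac1K\sum_k\sigma_k^2,\qquad \Omega=\frac{fp_a\sigma_B^2M}{K^2}.$$
The steady-state MSE studied in [3] is
$$\mathcal E(\mu)=\lim_n\frac1K\sum_k\mathbb E\epsilon_{k,n}^2=\bar\sigma^2+\frac1{K\mu}\lim_n\sum_k\mathbb E\|u_{k,n}\|^2_{A_k}.\tag{18}$$

**Theorem 2.** *Assume A1–A4. If $G=(1+\eta)^2\mu/\mu^\circ<1$, then*
$$\mathcal E(\mu)\le\frac{\bar\sigma^2+C\Omega/\mu}{1-G}.$$

*Proof.* Use the weights of Step 3. Noise and attack enter (9) as further orthogonal impulses.

The noise impulse at client $k$ has covariance $\mu\sigma_k^2A_k$. By Lemma 2 and the scaling of $Y_k$, we have $\mathcal R_k(A_k)\le(\sqrt{\gamma_k}+\sqrt{\kappa\varepsilon})^2\le G$.

The attack satisfies $\mathbb E\|\zeta_n\|^2=K\Omega/m$ and $W_n(U_n\zeta_n)\le2m\|\zeta_n\|^2$. By the energy estimate behind (6), its response is at most $CK\Omega$ per round. Hence
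$$\mathcal Y_N\le O(1)+G\mathcal Y_N+NK(\mu G\bar\sigma^2+C\Omega).$$
Divide by $N$, let $N\to\infty$, and use $A_k\preceq Y_k$ in (18). ∎

### D. Optimal Stepsize

We now specialize to the input model of the experiments in [3].

**Corollary 1.** *Assume A1–A4 and $x_{k,n}\sim\mathcal N(0,r_kI)$ with $r_k\le\varrho r_l$ for all $k,l$. Let*
$$\Xi=\min\{K,\,1+\sqrt{Mm/K}\},\qquad \mu_1=\frac{\mu^\circ}{2(1+\eta)^2}.$$
*Then $c\,\Xi\le\mu_c/\mu_{\rm loc}\le C\varrho^2\,\Xi$. If also $M\ge2$ and $\Omega\ge\mu_1\bar\sigma^2$, then*
$$\inf_{0<\mu<\mu_{\rm loc}}\mathcal E(\mu)\ \ge\ \frac{c\,\rho\,\Xi}{\varrho}\,\mathcal E(\mu_1).$$

*Proof.* The first claim follows from Theorem 1 and (17). These also give $\mu_1\ge c\,\Xi\mu_{\rm loc}$. Theorem 2, with $G=1/2$, gives $\mathcal E(\mu_1)\le C\Omega/\mu_1$.

Now let $\mu<\mu_{\rm loc}$, so that $\mu r_k\le2/(D+2)\le p$. The averaged system acts on each coordinate separately. Coordinate $d$ of $FU_n\zeta_n$ is $\zeta_n(d)$ times a nonnegative state whose server entry is one. By (24) in Appendix D, each attack impulse has response at least
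$$\frac{\pi_0^2\,\mathbb E\|\zeta_n\|^2}{44\varrho K}\ge \frac{cm\Omega}\varrho .$$
All other contributions to the variance are nonnegative. Thus (18) gives $\mathcal E(\mu)\ge c\rho\Omega/(\varrho\mu_{\rm loc})$, and the second claim follows. ∎

For example, take $m=K/2$, $M=K^2$, and $D=4M$. Under a sufficiently strong attack, every stepsize in the range of [3] has an MSE at least $cK/\varrho$ times that of $\mu_1$.

## IV. Numerical Illustration

The table evaluates (17). These are values of the formula; we report no simulations.

| $D$ | $M$ | $K$ | $m$ | $\mu^\circ/\mu_{\rm loc}$ | $1/m+\mu^\circ T/K$ |
|---|---|---|---|---|---|
| $5$ | $1$ | $100$ | $5$ | $1.02$ | $0.215$ |
| $10^4$ | $10^3$ | $10^3$ | $100$ | $5.55$ | $0.021$ |
| $10^6$ | $2\cdot10^5$ | $10^4$ | $5000$ | $167$ | $0.034$ |

The first row is the setting of the first experiment in [3], where the two thresholds nearly coincide. They separate once $Mm/K$, the mean number of entries a client receives per round, is large.

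## V. Discussion

Theorem 1 has a simple interpretation. When the server averages many clients, a download almost erases the error that a client has generated itself. The operator $\mathcal L$ records this erasure. Averaging cannot remove the error common to all clients, and that error produces the second limit $K/T$.

Partial sharing can even permit larger steps than full sharing. For $M=D$, the server runs LMS with batches of size $m$. With inputs $\mathcal N(0,rI)$, its mean-square error is multiplied in each round by
$$1-2\mu r+\mu^2r^2\big(1+(D+1)/m\big).$$
Stability thus requires $\mu r<2m/(D+m+1)$. For $M=D/4$ and $Mm\ge K^3$, Corollary 1 instead gives $\mu_cr$ of order $K/D$. This is a gain of order $K/m$.

The results have several limitations. We have not optimized the constants, so Theorem 1 does not certify particular stepsizes in Section IV. When $Mm\gg K^3$ and the hypothesis of (d) fails, our two bounds on $\mu_c$ may differ in order. We use temporally independent inputs, as the derivation in [3] implicitly does, and we do not treat round-robin masks. For adaptive attacks we prove boundedness only, since Theorem 2 concerns the Gaussian attack.

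## VI. Conclusion

We located the mean-square stability limit of PSO-Fed for heterogeneous clients with arbitrary covariances. In large networks, it is obtained by adding one explicit operator to the stability test of an isolated client. The limit can exceed the previously known range by an unbounded factor. Under strong model poisoning, the additional stepsizes can also lower the MSE by an unbounded factor.

## Appendix A: Proof of Lemma 1

It suffices to treat one coordinate. Write $a_k=a_{k,n-1}$, use primes for round $n$, and put $d_k=z_k-v$. The mask bits $b_k$ are independent Bernoulli($p$) variables, and
$$v'=v+\frac1m\sum_la_lb_ld_l,\qquad \pi_k'u_k=\pi_k'z_k+a_k'b_k(v'-z_k).$$
Hence $\mathbb E[\pi_k'u_k]=(1-p)z_k+\rho\,\mathbb E[b_kv']$, and
$$\rho\sum_k\mathbb E[b_kv']=mpv+\frac{\rho p(1+(K-1)p)}m\sum_la_ld_l .$$
Since $\pi_0+\rho(1+(K-1)p)=m$, we obtain
$$\mathbb E\Big[\pi_0v'+\sum_k\pi_k'u_k\Big]=\pi_0v+\sum_k(1-p+pa_k)z_k .$$
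This is the first claim.

Apply this identity to the squared entries $(v^2,z_1^2,\dots,z_K^2)$. Every output of $\Phi_n$ is a convex combination of the inputs, so Jensen's inequality gives $\mathbb EW_n(\Phi_ns)\le W_{n-1}(s)$. Equality holds when $m=1$. The expected Jensen gap at the server is
$$\mathbb E\Big[\frac1m\sum_ka_kb_kd_k^2-\Big(\frac1m\sum_ka_kb_kd_k\Big)^2\Big]\ge\frac{p(1-p)(1-1/m)}m\sum_ka_kd_k^2,$$
where we used $(\sum_ka_kd_k)^2\le m\sum_ka_kd_k^2$. Multiplying by $\pi_0\ge cm$ proves the second claim. ∎

We also record pathwise bounds. For coordinate $d$, let $\hat v(d)^2=v(d)^2+\frac1m\sum_ka_kz_k(d)^2$ with $\hat v(d)\ge0$. Convexity gives
$$|v'(d)|\le\hat v(d),\qquad \|\hat v\|^2\le\frac CmW_{n-1}(s),\qquad W_n(\Phi_ns)\le CW_{n-1}(s).\tag{19}$$

## Appendix B: Mixing Without Adaptation

Fix $k$. Equations (1) and (2) give
$$\Phi_n\iota_kh=\iota_kP_nh+\Lambda_nh,\qquad \Lambda_nh=U_n\Big(\frac{a_{k,n-1}}mS_{k,n}h\Big).\tag{20}$$
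The term $\Lambda_nh$ is the effect of client $k$'s upload. Set $\lambda=q\rho$ and $\chi=1-\lambda$.

**Lemma 3.** *In a single coordinate, let $\ell^0_0=1$, $\ell_n^0=P_n\ell_{n-1}^0$, $\omega_0=0$, and $\omega_n=\Phi_n\omega_{n-1}+\Lambda_n\ell_{n-1}^0$. Then*
$$\sum_{n\ge1}\chi^{n-1}\mathbb EW_n(\omega_n)\le\frac C{qm}.$$

*Proof.* First consider an unforced scalar trajectory $s_n=\Phi_ns_{n-1}$ with initial energy $W_0$. As in [11], we control the drift of its mean by the decrease of its disagreement. In the notation of Appendix A, let
$$J=p\sum_ka_kd_k^2,\qquad \tilde J=q\sum_kd_k^2 .$$
Lemma 1 gives $\sum_n\mathbb EJ_n\le CW_0$.

The next differences are $d_k'=(1-a_k'b_k)(z_k-v')$. The variable $o_k=z_k-v'+a_kb_kd_k/m$ depends on neither $b_k$ nor the new schedule. Therefore
$$\mathbb E[pa_k'd_k'^2]=q(1-p)\mathbb Eo_k^2,\qquad d_k'^2\le2o_k^2+2a_kb_kd_k^2/m^2 .$$
It follows that $\mathbb E\tilde J_{n+1}\le C\,\mathbb E(J_{n+1}+J_n)$. Also $\tilde J_0\le2q\sum_kz_k^2+2mpv^2\le CW_0$. Thus $\sum_n\mathbb E\tilde J_n\le CW_0$.

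To bound the one-step variance of the weighted mean, translate the state so that $v=0$. With $N=\sum_ka_k'b_k\sim\mathrm{Binomial}(m,p)$,
$$\Pi\bar s'=(\pi_0+N)v'+\sum_ka_k'(p-b_k)d_k+(1-p)\sum_kd_k .$$
The second term has variance at most $\tilde J$. We have $\operatorname{Var}v'\le J/m^2$ and $(\mathbb Ev')^2\le pJ/m$. The variance of the first term is therefore at most
$$2(2m)^2\operatorname{Var}v'+2(\mathbb Ev')^2\operatorname{Var}N\le10J .$$
By Lemma 1, $\bar s_n$ is a martingale. Summing its variances gives $\Pi\,\mathbb E\bar s_n^2\le\Pi\bar s_0^2+CW_0/K$. The weighted mean minimizes the weighted squared deviation, so $W_n(s_n)\le\Pi\bar s_n^2+\tilde J_n/q$. Consequently
$$\sum_{n\ge0}\chi^n\mathbb EW_n(s_n)\le\frac{CW_0}q+\frac{\Pi\bar s_0^2+CW_0/K}\lambda .\tag{21}$$

Now let $t_1<t_2<\cdots$ be the stopping times at which $\Lambda_n\ell^0_{n-1}\ne0$. The process $\omega$ is a sum of unforced trajectories started at these times. Each starts from $U_{t_j}(1/m)$, which has energy at most $2/m$ and weighted mean at most $2/\Pi$. Since $K\lambda=qm$, (21) bounds the discounted energy of the $j$th trajectory by $C\Pr(t_j<\infty)/(qm)$.

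It remains to bound these probabilities. Let $\beta_a$ be the probability of a future nonzero upload, given $\ell_n^0=1$ and $a_{k,n}=a$. One-step conditioning gives
$$\beta_0=(1-p)\beta_1,\qquad \beta_1=p+(1-p)\big(\rho\beta_1+(1-\rho)\beta_0\big).$$
Hence $\beta_1=1/(1+x)$, where $x=(1-p)(1-\rho)$. At an upload, the entry survives only if the client is not selected again in that round. Another upload therefore occurs with probability $(1-\rho)\beta_0=x/(1+x)\le1/2$. Thus $\Pr(t_j<\infty)\le2^{1-j}$, and Minkowski's inequality over $j$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

For $0\preceq A\preceq\frac32I$, expanding the square gives
$$\|x-r-Ax\|^2\le\|x-r\|^2-\tfrac12\|x\|_A^2+2r^\top Ax\le\|x-r\|^2-\tfrac14\|x\|_A^2+4\|r\|_A^2 .\tag{22}$$
Energy inequalities of this kind are familiar from the robustness theory of LMS [12].

**Lemma 4.** *Assume (5). Let $\varphi_0=0$ and $\varphi_n=\Phi_nF\varphi_{n-1}+f_n$, where $f_n$ is determined by round $n$.*

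*(i) We have $[\![\varphi]\!]\le C\sum_n(\mathbb EW_n(f_n))^{1/2}$.*

*(ii) If $r_0=0$ and $r_n=\Phi_nr_{n-1}+f_n$, then $[\![\varphi]\!]\le C[\![r]\!]$.*

*(iii) Suppose that $f_n=\Lambda_nh_{n-1}$, where $h_n$ is determined by round $n$. If $\mathbb E\|h_0\|^2\le L$ and $\mathbb E[\|h_n\|^2\mid a_{k,n}=1]\le L(1-q/2)^n$ for $n\ge1$, then $[\![\varphi]\!]^2\le CL/m$.*

*Proof.* Part (i) follows from the energy estimate behind (6), superposition, and Minkowski's inequality.

For (ii), put $e_n=F\varphi_n-r_n$, so that $\varphi_n-r_n=\Phi_ne_{n-1}$. Lemma 1 and (22) give
$$\mathbb EW_n(e_n)\le\mathbb EW_{n-1}(e_{n-1})+\sum_l\mathbb E\big[4\|r_{l,n}\|_{A_l}^2-c\|\varphi_{l,n}\|_{A_l}^2\big].$$
Summing over $n$ proves the claim.

For (iii), let $V_n=W_n(\varphi_n)$ and $\zeta=a_{k,n}S_{k,n+1}h_n/m$, so that $f_{n+1}=U_{n+1}\zeta$. Then $W_{n+1}(f_{n+1})\le2m\|\zeta\|^2$. By hypothesis, the expectations of these upper bounds sum to at most $CL/m$.

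Let $v'$ be the server component of $\Phi_{n+1}F\varphi_n$. Downloaded entries equal those of $v'$. The weighted inner product of this state with $f_{n+1}$ is therefore
$$v'^\top\Big(\pi_0I+\sum_la_{l,n+1}S_{l,n+1}\Big)\zeta .$$
By (19), its conditional expectation is at most $Cpa_{k,n}\|h_n\|\sqrt{V_n/m}$. It vanishes for $n=0$.

Fix $N$ and set $V^*=\max_{n\le N}\mathbb EV_n$. The pathwise bounds on $W_n(\Phi_nF\varphi_{n-1})$ and $W_n(f_n)$ do not involve $\mathcal S_n$. Hence $\mathbb E[V_n\mid a_{k,n}=1]\le C(V^*+L/m)$ for $1\le n\le N$. By conditional Cauchy–Schwarz, the expected inner product is at most
$$Cq(1-q/2)^{n/2}\sqrt{L/m}\,\sqrt{V^*+L/m}.$$
Summing the energy inequalities now gives
$$V^*+\sum_{n<N}\sum_l\mathbb E\|\varphi_{l,n}\|^2_{A_l}\le\frac{CL}m+C\sqrt{L/m}\,\sqrt{V^*+L/m}.$$
Both terms on the left are therefore at most $CL/m$, uniformly in $N$. ∎

*Proof of Lemma 2.* The quantity to be bounded is linear and monotone in $\mathbb E\xi\xi^\top$, so we may take $\xi\sim\mathcal N(0,A_k)$. Split each $A_l=A_l^{\rm lo}+A_l^{\rm hi}$ into its spectral parts with eigenvalues at most $q$ and greater than $q$. Then
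$$\operatorname{tr}A_l^{\rm hi}\le2\Gamma,\qquad \|A_l^{\rm lo}\|_F^2\le2q\Gamma .$$
Let $\xi^{\rm lo}$ be the corresponding projection of $\xi$, with covariance $B=A_k^{\rm lo}$.

Both $X=B$ and $X=\operatorname{diag}B$ satisfy $0\preceq X\preceq qI$ and $\|X\|_F^2\le2q\Gamma$. Treating the two parts of $A_l$ separately gives $\operatorname{tr}(A_lX)\le4q\Gamma$.

Let $Z$ be a random diagonal matrix, independent of $\xi$, whose diagonal entries are nonnegative and exchangeable. Then $\mathbb E[ZBZ]=c_1B+c_2\operatorname{diag}B$, where $c_1=\mathbb EZ_{11}Z_{22}\ge0$ and $c_2=\mathbb EZ_{11}^2-c_1\ge0$. Hence
$$\mathbb E\|Z\xi^{\rm lo}\|_{A_l}^2\le4q\Gamma\,\mathbb EZ_{11}^2\qquad\text{for every }l.\tag{23}$$

Define the adaptation-free processes
$$\ell_0^0=\xi^{\rm lo},\quad \ell_n^0=P_n\ell_{n-1}^0,\qquad r_0^0=0,\quad r_n^0=\Phi_nr_{n-1}^0+\Lambda_n\ell_{n-1}^0 .$$
The law of the masks is invariant under permutations of the coordinates. Every component of these processes therefore has the form $Z\xi^{\rm lo}$ required in (23), also conditionally on the schedules. Lemma 3 describes their first diagonal coefficients.

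Put $r_n=\chi^{n-1}r_n^0$. By (20), $\psi-\iota_k\hat\ell$ is the process of Lemma 4 with forcing $\Lambda_n\ell_{n-1}$. We split this forcing as $f_n^{(1)}+f_n^{(2)}+f_n^{(3)}$, where
$$
\begin{aligned}
f_n^{(1)}&=\chi^{n-1}\Lambda_n\ell_{n-1}^0-\lambda\Phi_nr_{n-1},\\
f_n^{(2)}&=\lambda\Phi_nr_{n-1},\\
f_n^{(3)}&=\Lambda_nh_{n-1},\qquad h_n=\ell_n-\chi^n\ell_n^0 .
\end{aligned}
$$
Denote the three responses by $\varphi^{(1)},\varphi^{(2)},\varphi^{(3)}$.

*First response.* We have $r_n=\Phi_nr_{n-1}+f_n^{(1)}$. Lemma 4(ii), (23), and Lemma 3 give
$$[\![\varphi^{(1)}]\!]^2\le Cq\Gamma\sum_{n\ge1}\chi^{n-1}\mathbb EW_n(\omega_n)\le C\Gamma/m .$$

*Second response.* Lemmas 1 and 4(i), Cauchy–Schwarz, and Lemma 3 give
$$[\![\varphi^{(2)}]\!]^2\le C\operatorname{tr}B\,\Big(\lambda\sum_{n\ge1}\chi^{n-1}\sqrt{\mathbb EW_n(\omega_n)}\Big)^2\le\frac{C\lambda\operatorname{tr}B}{qm}\le\frac{C\mu T}K .$$

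*Third response.* Write $h_n=\Delta_n+(1-\chi^n)\ell_n^0$ with $\Delta_n=\ell_n-\ell_n^0$. Then $\mathbb E\|\Delta_0\|^2\le2\Gamma$, and (22) gives
$$\|\Delta_n\|^2\le\|P_n\Delta_{n-1}\|^2+4\|\ell_n^0\|^2_{A_k}.$$
By (23), $\mathbb E\|\ell_n^0\|_{A_k}^2\le4q\Gamma(1-q)^n$. Therefore $\mathbb E\|\Delta_n\|^2\le(2+16qn)\Gamma(1-q)^n$. Conditioning on selection, we obtain
$$
\begin{aligned}
\mathbb E[\|\Delta_n\|^2\mid a_{k,n}=1]&\le\mathbb E\|\Delta_{n-1}\|^2+16q\Gamma(1-q)^{n-1},\\
\mathbb E[\|\ell_n^0\|^2\mid a_{k,n}=1]&\le\mu T(1-q)^{n-1}.
\end{aligned}
$$
Moreover, $1-\chi^n\le\rho qn$, and $(qn)^j(1-q)^{n-1}\le C(1-q/2)^n$ for $j=0,1,2$. Thus Lemma 4(iii) applies with $L=C(\Gamma+\rho^2\mu T)$. Since $\rho^2/m\le1/K$,
$$[\![\varphi^{(3)}]\!]^2\le C(\Gamma/m+\mu T/K).$$
The triangle inequality completes the proof. ∎

## Appendix D: Lower Bounds on the Responses

*Proof of (15).* Let $j_n=\mathbb E[e^\top\psi_{k,n}]$. By (10), $j_1\ge3/4$. By (6), the expected energy never exceeds one, so $|j_n|\le C$.

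Adaptation multiplies $j_n$ by $1-\alpha$. By (2) and (19), the following download changes it by at most
$$q\,\mathbb E\sum_d|e(d)|\big(\hat v(d)+|z_k(d)|\big)\le Cq .$$
Hence $|j_{n+1}-j_n|\le C(q+\alpha)$, and $j_n\ge1/2$ for $1\le n\le1+c/(q+\alpha)$. Since $\mathbb E\|\psi_{k,n}\|_{A_k}^2\ge\alpha j_n^2$, (15) follows. ∎

*A scalar estimate.* Consider the scalar averaged system with gains $\alpha_l\le1$ that lie in $[\alpha_*,\varrho\alpha_*]$. Start it from a nonnegative state, and suppose that $v_0=0$ or $\alpha_*\le p$. Let $Q_n=\mathbb E[\Pi\bar s_n]$, where $s_n=F\psi_n$ for $n\ge1$. We claim that
$$\sum_{n\ge1}\sum_l\alpha_l(\mathbb E\psi_{l,n})^2\ge\frac{Q_0^2}{44\varrho K}.\tag{24}$$

The state stays nonnegative, and Lemma 1 gives
$$Q_{n-1}-Q_n=\sum_l\alpha_l\mathbb E[\pi_{l,n}\psi_{l,n}].$$
Thus $Q_n$ is nonincreasing, and $\sum_{n\ge0}\sum_l\mathbb E[\pi_{l,n}z_{l,n}]\le2Q_0/\alpha_*$. Taking expectations in (1) and summing gives
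$$\pi_0\sum_{n\ge0}\mathbb Ev_n\le\pi_0v_0/p+2Q_0/\alpha_* .$$
Hence $\sum_nQ_n\le5Q_0/\alpha_*$. For $N=\lceil10/\alpha_*\rceil\le11/\alpha_*$, we get $Q_N\le Q_0/2$. It follows that
$$\frac{Q_0}2\le\sum_{n\le N}\sum_l\alpha_l\mathbb E\psi_{l,n}\le(11\varrho K)^{1/2}\Big(\sum_{n,l}\alpha_l(\mathbb E\psi_{l,n})^2\Big)^{1/2},$$
which is (24).

*Proof of (16).* Conditionally on the schedules, the maps $\Phi_n$ are independent, and every block of their conditional means is a multiple of $I$. For a common eigenvector $e$, the mean $\mathbb E[e^\top\psi_{l,n}]$ therefore equals the mean response of the scalar system with $\alpha_l=e^\top A_le$.

If all $\alpha_l\le1$, apply (24) with $v_0=0$ and $Q_0\ge1-\bar p$. Otherwise $\alpha_k>1/\varrho$, and (15) gives the stronger bound $c/\varrho$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

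[2] V. C. Gogineni, S. Werner, Y.-F. Huang, and A. Kuh, "Communication-efficient online federated learning framework for nonlinear regression," in *Proc. IEEE ICASSP*, 2022, arXiv:2110.06556.

[3] E. Lari, R. Arablouei, V. C. Gogineni, and S. Werner, "Resilience in online federated learning: Mitigating model-poisoning attacks via partial sharing," arXiv:2403.13108, 2024.

[4] E. Lari, R. Arablouei, and S. Werner, "Communication-efficient Byzantine-robust federated conformal prediction via partial sharing," arXiv:2602.18396, 2026.

[5] F. Gauthier, V. C. Gogineni, S. Werner, Y.-F. Huang, and A. Kuh, "Asynchronous online federated learning with reduced communication requirements," arXiv:2303.15226, 2023.

[6] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022, arXiv:2206.03093.

[7] D. Zou, J. Wu, V. Braverman, Q. Gu, and S. M. Kakade, "Benign overfitting of constant-stepsize SGD for linear regression," in *Proc. COLT*, 2021.

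[8] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

[9] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[10] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, no. 1, 1985.

[11] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, no. 8, 2013.

[12] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, no. 2, 1996.
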